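# Random Interruption Lengths in Multi-Sampling Bandits: Learning the Best Mixture with Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit methods for interrupting reinforcement learning (RL) episodes are measured against the best constant interruption length. We ask whether one can compete with the best *distribution* of lengths, sampled afresh in every episode. We use the multi-sampling bandit model with lengths $1,\dots,K$, rewards bounded by costs, and levels whose distribution changes adversarially between rounds. The best distribution can earn a factor of order $\ln K$ more than the best constant length, and never more than that. We give an algorithm with expected regret $O(\sqrt n\,\ln^{3/2}K\,\ln(nK))$ against it over $n$ rounds. The algorithm is not computationally efficient, and it ends rounds by a new rule under which their cost has mean one and an exponential tail. Among agents with such rounds, the bound is optimal up to logarithmic factors. The interruption structure is essential: with $K=\omega(\ln n)$ unrelated arms, the same benchmark forces these agents to have regret $n^{1-o(1)}$.

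## 1. Introduction

An RL agent can become deadlocked, so its episodes have to be cut off. Wu et al. (2019) model the choice of cutoff as a *multi-sampling multi-armed bandit* (MSMAB). Each arm is an interruption length, the level distribution stays fixed for a round of several episodes, and an arm is scored by expected reward over expected cost. Their algorithm Exp3.P.MS has regret $O(\sqrt{nK\ln K})$ against the best arm.

In an ordinary bandit, no mixture of arms beats the best arm. This remains true for restarts when the run-time distribution is fixed (Luby et al., 1993), and Cayci et al. (2020) learn the best restart time in that setting. MSMAB is different. Its score is a sum of ratios, which is not linear in the mixture. A random length can automatically spend most of its time at the scale that currently matters.

Benefits of random restarts have been noticed before. Evans and Ray (2025) analyze them for diffusive search with a known target distribution, and Zhou et al. (2026) observe their robustness in RL experiments. Gagliolo and Schmidhuber (2007) and Streeter et al. (2007) learn restart schedules for a different objective, the time to solve a sequence of instances. We know of no sublinear regret bound against the best mixture in MSMAB. The closest result is negative: Chen et al. (2021) show that adversarial subset selection with a nonlinear reward, such as a ratio, is as hard as treating all subsets as separate arms.

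We show that mixtures of interruption lengths escape this obstruction. They form a $(K-1)$-dimensional family with a nonconcave objective, yet they can be learned with $\sqrt n$ regret up to logarithmic factors in $n$ and $K$. The main ingredient is a sampling rule under which a round played with one mixture gives an unbiased evaluation of every other mixture, with small variance on average.

## 2. Problem Setup and Main Result

### 2.1. Problem Formulation

There are $K\ge2$ arms, and arm $i$ interrupts an episode after $i$ steps. A level is a pair $(X,W)$. Here $X\in\{1,2,\dots,\infty\}$ is the number of steps needed to finish it, and $W\in[0,1]$ is its weight. Before round $t$, an adversary who knows the past chooses a distribution $D_t$, from which the levels of that round are drawn independently. Pulling arm $i$ reveals whether the level was finished, together with the cost and the reward
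$$c=\min(X,i)/K,\qquad r=WX\,\mathbb 1[X\le i]/K .$$
The agent may change arms between episodes. As in Wu et al. (2019), it decides when a round ends. Let $C_t$ and $R_t$ be the total cost and reward of round $t$.

A *policy* is a sequence $1=S_1\ge\dots\ge S_K\ge0$, with $S_x=0$ for $x>K$. In each episode it independently pulls arm $i$ with probability $\pi_S(i)=S_i-S_{i+1}$. With $\phi_S(x)=\sum_{u\le x}S_u$, its expected reward divided by its expected cost is
$$\rho_t(S)=\frac{\mathbb E[WXS_X]}{\mathbb E[\phi_S(X)]}\in[0,1],\tag{1}$$
where $XS_X=0$ for $X=\infty$. The regret is
$$\mathrm{Reg}(n)=\max_S\sum_{t=1}^n\rho_t(S)\,C_t-\sum_{t=1}^nR_t.\tag{2}$$
Restricting the maximum to single arms gives the regret of Wu et al.

An agent with very long rounds could learn each $D_t$ separately, so we exclude such agents. Let $\mathcal F_t$ contain the past and $D_t$. An agent is *admissible* if, against every adversary,
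$$\mathbb E[C_t\mid\mathcal F_t]=1,\qquad \mathbb E[e^{C_t/2}\mid\mathcal F_t]\le5.\tag{3}$$
Exp3.P.MS ends a round with probability $c$ after each episode. Without its logarithmic cap on $C_t$, this rule is admissible. An admissible agent is *committed* if it chooses a policy before each round, so that the choice belongs to $\mathcal F_t$, and follows it throughout the round.

All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.2. Expected Regret Bound

Let $\Phi_S=\phi_S(K)$ be the mean interruption length of $S$, and put
$$y_S(x)=\phi_S(x)/\Phi_S,\qquad B_S(i)=\min\{1,\,KS_i/\Phi_S\}.$$
Since $S$ is nonincreasing, $y_S$ is concave, and
$$y_S(x)\ge\min(x,K)/K,\qquad 1-y_S(x)\le B_S(x).\tag{4}$$

**Sampling rule for $S$.** In each episode, draw $V$ uniformly from $(0,1]$ and pull arm $\max\{i:S_i\ge V\}$. Call the episode a *test* if $V\le\Phi_S/K$.

- After an episode that is not a test, continue the round.
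- After an interrupted test, end the round.
- After a test finished in $X$ steps, continue with probability $(1-y_S(X))/B_S(X)$.

**Lemma 1.** *Given its level, a test is followed by another episode with probability $1-y_S(X)$. The rule satisfies (3), and the expected reward of the round is $\rho_t(S)$.*

The algorithm works on nested grids of policies. Let
$$L=\lceil\log_2(nK)\rceil,\qquad J=\lceil\log_2n\rceil,\qquad \epsilon_k=2^{-k-4}\quad(0\le k\le J).$$
Let $\Pi_k$ be the set of policies whose $K$ entries are integer powers of $2^{\epsilon_k}$ in $[2^{-L},1]$. For a policy with entries at least $2^{-L}$, let $S^k\in\Pi_k$ be obtained by rounding down. For a distribution $P$ on $\Pi_J$, let $P^k$ be the law of $S^k$.

> **Algorithm 1: Mix.MS**
>
> Parameters: $\eta_k=(n\epsilon_k^3\ln K)^{-1/2}$ for $0\le k\le J$.
>
> For each round $t=1,\dots,n$:
>
> (1) Let $P_t$ be the distribution on $\Pi_J$ that minimizes
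> $$F_t(P)=\sum_{k=0}^J\sum_{S\in\Pi_k}P^k(S)\Big[\sum_{s<t}\tilde\ell_{k,s}(S)+\eta_k^{-1}\ln P^k(S)\Big].$$
>
> (2) Draw a policy from $P_t$ and play it with the sampling rule.
>
> (3) Compute the estimates $\hat\ell_{k,t}$ of (6), and set $\tilde\ell_{k,t}=\eta_k^{-1}\ln(1+\eta_k\hat\ell_{k,t})$.

**Theorem 1 (Expected regret of Mix.MS).** *Mix.MS is a committed agent. For all $n,K\ge2$ and every nonoblivious adversary,*
$$\mathbb E[\mathrm{Reg}(n)]=O\big(\sqrt n\,\ln^{3/2}K\,\ln(nK)\big).$$

**Theorem 2 (Lower bounds).** *Every admissible agent has expected regret $\Omega(\sqrt n)$ against some oblivious adversary. If $K\ge4$ and $n\ge\ln K$, every committed agent has expected regret $\Omega(\sqrt{n\ln K})$ against some oblivious adversary.*

Step (1) performs algorithmic chaining (Cesa-Bianchi et al., 2017) with a nested entropy regularizer (Martin et al., 2022). Step (3) uses logarithmic smoothing (Sakhi et al., 2024), a relative of implicit exploration (Neu, 2015). All proofs are in the supplemental materials.

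### 2.3. Estimation from Side-Information

Fix a round and drop the index $t$. Let $(X_j,W_j)$ be the level of the $j$th test and $I_j$ its arm. Define
$$G_j(S)=\prod_{l<j}\big(1-y_S(X_l)\big).$$
This product has two meanings. First, by Lemma 1, it is the probability that a round played with $S$ reaches test $j$, given the test levels. Second, extending these levels to an infinite independent sequence and summing a geometric series gives
$$\rho(S)=\mathbb E\sum_{j\ge1}G_j(S)\,W_jX_jS_{X_j}/\Phi_S.\tag{5}$$

If test $j$ takes place, then all earlier tests were finished. The agent can therefore compute $G_j(S)$ for *every* policy $S$. In particular, it knows the probability of reaching test $j$ with an arm at least $i$, namely
$$Q_j(i)=\sum_{S\in\Pi_J}P(S)\,G_j(S)\,B_S(i).$$

Fix $S\in\Pi_k$ and write $A=S^0$. Define
$$h_l=\big(1-y_A(X_l)\big)\big(1+y_A(X_l)/8\big),\qquad H_j=\prod_{l<j}h_l,$$
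$$z_{j,i}=\frac1{\Phi_A}\sum_{u=1}^{\min(X_j,i)}\frac{7+y_A(u)+y_A(u-1)}8,$$
$$g_{j,i}(S)=G_j(S)\,W_jX_j\,\mathbb 1[X_j\le i]\,\frac{S_{X_j}}{A_{X_j}\Phi_S}.$$
By convention $g_{j,i}(S^{-1})=0$ and $\rho(S^{-1})=0$. The estimate is
$$\hat\ell_k(S)=\sum_{\text{tests }j}\ \sum_{i\le I_j}\frac{\pi_A(i)\,\lambda_{j,i}}{Q_j(i)},\qquad \lambda_{j,i}=42\epsilon_kH_jz_{j,i}-g_{j,i}(S)+g_{j,i}(S^{k-1}).\tag{6}$$
It is observable, because arm $I_j$ reveals the outcome of every shorter arm. The term $H_jz_{j,i}$ is an offset with known total mean, included to make the estimate nonnegative.

**Lemma 2.** *For every distribution $P$ on $\Pi_J$ and every level distribution, $\hat\ell_k(S)\ge0$ and*
$$\mathbb E\,\hat\ell_k(S)=\ell_k(S):=42\epsilon_k-\rho(S)+\rho(S^{k-1}).$$
*Moreover,*
$$\sum_{S\in\Pi_k}P^k(S)\,\mathbb E\,\hat\ell_k(S)^2=O(\epsilon_k^2L\ln^2K).$$

Dividing by an observation probability follows Veach and Guibas (1995) and Alon et al. (2017). Geometric series are a known way to estimate a reciprocal mean (Moka et al., 2019). What is new here is a rule that makes the coefficients in (5) equal to observation probabilities for all policies at once.

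## 3. Comparative Results

### 3.1. Constant Interruption Lengths

Write $\rho_t(i)$ for the rate of arm $i$.

**Theorem 3.** *For every sequence of level distributions,*
$$\max_S\sum_t\rho_t(S)\le(1+\ln K)\max_i\sum_t\rho_t(i).$$
*For every $K\ge4$, some sequence attains a ratio of $\Omega(\ln K)$. Moreover, for $K$ above an absolute constant, every committed agent that plays a single arm in each round has regret $\Omega(n)$ against some oblivious adversary.*

The examples use level weights that depend on $X$, and the winning policy has $S_u$ of order $u^{-1/2}$. The last statement shows that no improvement in how Exp3.P.MS selects its arm for a round can give Theorem 1.

### 3.2. Unrelated Arms

In the general MSMAB model, the adversary gives each arm an arbitrary joint distribution with $0\le r\le c\le1$ and $c>0$. A mixture $\pi$ has rate $\sum_i\pi_i\mathbb E r_i/\sum_i\pi_i\mathbb E c_i$. Regret and admissibility are defined by (2) and (3).

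**Theorem 4.** *There is an absolute constant $\kappa>1$ with the following property. If $\binom{K-1}{k}\ge n\kappa^k$ for some $k\ge1$, then every admissible agent in the general model has expected regret at least $n\kappa^{-k}$ against some oblivious adversary.*

Taking $k=\lceil\delta\ln n\rceil$ with $\delta$ arbitrarily small gives regret $n^{1-o(1)}$ whenever $K/\ln n\to\infty$. Taking $k$ constant gives linear regret when $K$ is at least a fixed positive power of $n$. As in Chen et al. (2021), the proof hides the advantage in a correlation that no proper subset of the relevant arms reveals.

## 4. Conclusion

When the level distribution changes, the best constant length can lose a factor of order $\ln K$ to a random length. The best random length can be learned with nearly optimal regret, although the corresponding task for many unrelated arms forces almost linear regret. Three questions remain: the exact logarithmic factors, a computationally efficient algorithm, and whether Theorem 1 holds with the stopping rule of Exp3.P.MS left unchanged.

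## Supplemental Materials

### A. Proof of Lemma 1

A test uses an arm at least $i$ with probability $B_S(i)$, independently of its level. It is therefore finished with probability $B_S(X)$, and the first claim follows.

Each episode consequently ends the round with probability
$$(\Phi_S/K)\,\mathbb E\,y_S(X)=\mathbb E\,\phi_S(X)/K=\mathbb Ec=:\bar c .$$
The expected number of episodes is $1/\bar c$, so Wald's identity gives $\mathbb EC_t=1$ and $\mathbb ER_t=\rho_t(S)$.

Finally, $e^{c/2}\le1+(\sqrt e-1)c$ on $[0,1]$. Summing over the number of episodes,
$$\mathbb Ee^{C_t/2}=\frac{\mathbb E[e^{c/2};\text{end}]}{1-\mathbb E[e^{c/2};\text{continue}]}\le\frac{\sqrt e\,\bar c}{\bar c-(\sqrt e-1)\bar c}<5.$$
This calculation also covers the uncapped rule of Exp3.P.MS. ∎

### B. Proof of Lemma 2

**Step 1: nearby policies.** Suppose that $S'\le S\le(1+\epsilon)S'$, and put $p=y_{S'}(x)$. Passing from $S'$ to $S$ multiplies the sum up to $x$ by $1+a$ and the remaining sum by $1+b$, for some $a,b\in[0,\epsilon]$. Hence
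$$|y_S(x)-p|=\frac{p(1-p)|a-b|}{1+pa+(1-p)b}\le\epsilon\,p(1-p).$$

Let $y=y_A(X_l)$. Every $S$ with $S^0=A$ satisfies $A\le S\le\frac{17}{16}A$, so
$$(1-y)(1-y/16)\le1-y_S(X_l)\le M_l:=(1-y)(1+y/16)\le h_l.\tag{7}$$
In particular $G_j(S)\le H_j$.

For $S\in\Pi_k$ with $k\ge1$, put $S'=S^{k-1}$. Then $S'\le S\le(1+\epsilon_k)S'$, and so
$$|y_S(X_l)-y_{S'}(X_l)|\le(17/16)^2\epsilon_k\,y(1-y)\le32\epsilon_k(h_l-M_l).$$
Telescoping the products and expanding $\prod_l\big(M_l+(h_l-M_l)\big)$ gives
$$|G_j(S)-G_j(S')|\le32\epsilon_k\sum_{l<j}(h_l-M_l)\prod_{l'<j,\ l'\ne l}M_{l'}\le32\epsilon_kH_j .$$

**Step 2: the range of $\lambda_{j,i}$.** Put $d_{j,i}=\min(X_j,i)/\Phi_A$. For $x\le K$, the factor $S_x/(A_x\Phi_S)$ is at most $17/(16\Phi_A)$, and the same holds for $S'$. The two factors are within a ratio $1+\epsilon_k$ of each other. Therefore
$$|g_{j,i}(S)-g_{j,i}(S')|\le33\cdot\tfrac{17}{16}\,\epsilon_kH_jd_{j,i}\le36\epsilon_kH_jd_{j,i}.$$
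For $k=0$ the same bound holds, since $g_{j,i}(A)\le H_jd_{j,i}=16\epsilon_0H_jd_{j,i}$. As $\frac78d_{j,i}\le z_{j,i}\le\frac98d_{j,i}$, we obtain
$$0\le\lambda_{j,i}\le84\,\epsilon_kH_jd_{j,i}.\tag{8}$$

**Step 3: the mean.** Condition on the infinite sequence of test levels, which is independent of the policy played. Let $O_{j,i}$ indicate that test $j$ takes place with $I_j\ge i$. Its conditional mean is $Q_j(i)$. If $Q_j(i)=0$, then $X_l\ge K$ for some $l<j$, so $H_j=0$ and $\lambda_{j,i}=0$. We omit such terms.

The conditional mean of $\hat\ell_k(S)$ is thus $\sum_{j,i}\pi_A(i)\lambda_{j,i}$. Since $\sum_{i\ge u}\pi_A(i)=A_u$,
$$\sum_i\pi_A(i)z_{j,i}=\tfrac78y_A(X_j)+\tfrac18y_A(X_j)^2=1-h_j,$$
$$\sum_i\pi_A(i)g_{j,i}(S)=G_j(S)\,W_jX_jS_{X_j}/\Phi_S .$$
By (4), $H_j$ tends to zero geometrically, so $\sum_jH_j(1-h_j)=1$. Now (5), applied to $S$ and $S^{k-1}$, gives $\mathbb E\hat\ell_k(S)=\ell_k(S)$.

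**Step 4: the second moment.** Keep the same conditioning, and define
$$Y_j(A)=\sum_{l<j}y_A(X_l),\qquad a_{j,i}=\pi_A(i)\,d_{j,i}.$$
Then $\sum_ia_{j,i}=y_A(X_j)$. Since $h_l\le e^{-7y_A(X_l)/8}$ and $y_A\le1$,
$$\sum_{j,i}H_j^{1/2}a_{j,i}\le\sum_jy_A(X_j)e^{-Y_j(A)/5}\le e^{1/5}\int_0^\infty e^{-s/5}ds\le7.$$
By (8) and Cauchy–Schwarz,
$$\hat\ell_k(S)^2\le7(84\epsilon_k)^2\sum_{j,i}\frac{H_j^{3/2}a_{j,i}\,O_{j,i}}{Q_j(i)^2}.$$
The right side depends on $S$ only through $A$. It remains to bound
$$\Sigma=\sum_{S\in\Pi_J}P(S)\sum_{j,i}\frac{H_j^{3/2}a_{j,i}}{Q_j(i)},\qquad A=S^0 .$$
We use three facts.

(a) For $y\in[0,1]$,
$$\frac{(1-y)^{1/2}(1+y/8)^{3/2}}{1-y/16}\le e^{(-1/2+3/16+1/15)y}\le e^{-y/5}.$$
Together with (7), this gives $H_j^{3/2}\le G_j(S)e^{-Y_j(A)/5}$.

(b) For every arm $v$, (4) gives
$$\sum_{i\ge v}a_{j,i}\le\min\Big\{y_A(X_j),\ \frac{A_v\min(X_j,K)}{\Phi_A}\Big\}\le B_A(v)\,y_A(X_j)\le2B_S(v)\,y_A(X_j).$$

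(c) The function $Q_j$ is nonincreasing, and $Q_j(K)\ge2^{-L}Q_j(1)$ because $B_S(K)\ge S_K\ge2^{-L}$. So the arms split into at most $L+1$ intervals, on each of which $Q_j(i)\ge Q_j(v)/2$, where $v$ is the first arm of the interval.

For a fixed $j$, one such interval contributes to $\Sigma$ at most
$$\frac4{Q_j(v)}\sum_SP(S)G_j(S)B_S(v)\,y_A(X_j)e^{-Y_j(A)/5}\le4\max_{A\in\Pi_0}y_A(X_j)e^{-Y_j(A)/5}.$$

**Step 5: summing the maxima.** Group the indices $j$ by the value of $\lfloor\log_2\min(X_j,K)\rfloor$. There are at most $1+\log_2K$ groups. If $j$ is the $q$th member of its group, concavity gives $Y_j(A)\ge(q-1)y_A(X_j)/2$ for every $A$.

Round $y_A(X_j)$ up to a power of two $w\in[1/K,1]$. Then
$$y_A(X_j)e^{-Y_j(A)/5}\le we^{-(q-1)w/20}.$$
For each $w$, the sum of the right side over $q\ge1$ is at most $21$, and there are at most $1+\log_2K$ values of $w$. Hence
$$\Sigma\le84(L+1)(1+\log_2K)^2$$
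for every sequence of test levels. ∎

### C. Proof of Theorem 1

Lemma 1 shows that Mix.MS is committed. A policy in $\Pi_k$ is determined by the last index at which it reaches each of the $L/\epsilon_k$ grid values above $2^{-L}$. Hence
$$N_k:=\ln|\Pi_k|\le(L/\epsilon_k)\ln K .$$

**Discretization.** Raising the $K$ entries of a policy to at least $2^{-L}$ does not decrease the numerator in (1). It increases the denominator, which is at least one, by at most $1/n$. Rounding down to $\Pi_J$ then loses at most $\epsilon_J\le1/n$ in rate. Restricting (2) to $\Pi_J$ therefore changes its expectation by at most $2$.

**The update.** The minimizer $P_t$ has full support, so first-order optimality gives
$$F_t(P)-F_t(P_t)=\sum_k\eta_k^{-1}\mathrm{KL}(P^k\|P_t^k).$$
Minimizing separately over each $P^k$ can only lower the minimum. By the Gibbs variational formula,
$$\min F_{t+1}-\min F_t\ge-\sum_k\frac1{\eta_k}\ln\Big\langle P_t^k,\frac1{1+\eta_k\hat\ell_{k,t}}\Big\rangle\ge\sum_k\big\langle P_t^k,\ \hat\ell_{k,t}-\eta_k\hat\ell_{k,t}^2\big\rangle .$$
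The last step uses $-\ln z\ge1-z$ and $1/(1+x)\le1-x+x^2$ for $x\ge0$. At the two ends, for every $S\in\Pi_J$,
$$\min F_1\ge-\sum_kN_k/\eta_k,\qquad \min F_{n+1}\le\sum_{k,t}\tilde\ell_{k,t}(S^k).$$

By Lemma 2, for $S\in\Pi_k$,
$$\mathbb E\big[e^{\eta_k(\tilde\ell_{k,t}(S)-\ell_{k,t}(S))}\mid\text{past},D_t\big]=(1+\eta_k\ell_{k,t}(S))\,e^{-\eta_k\ell_{k,t}(S)}\le1 .$$
Bounding a maximum of exponentials by their sum gives
$$\mathbb E\max_{S\in\Pi_k}\sum_t(\tilde\ell_{k,t}-\ell_{k,t})(S)\le N_k/\eta_k .$$

For $S\in\Pi_J$ we have $\sum_k\ell_{k,t}(S^k)=42\sum_k\epsilon_k-\rho_t(S)$. Combining these bounds with Lemmas 1 and 2,
$$\mathbb E\Big[\max_{S\in\Pi_J}\sum_t\rho_t(S)-\sum_tR_t\Big]\le\sum_k\Big[\frac{2N_k}{\eta_k}+O(n\eta_k\epsilon_k^2L\ln^2K)\Big]=O\Big(\sqrt n\,L\ln^{3/2}K\sum_k\sqrt{\epsilon_k}\Big).$$
The last sum is bounded by a constant.

**Random round costs.** It remains to bound $\mathbb E\max_{S\in\Pi_J}\sum_t\rho_t(S)(C_t-1)$. Write $\rho_t(S)$ as the sum over $k$ of $\rho_t(S^k)-\rho_t(S^{k-1})$. By (1), the $k$th difference has absolute value at most $16\epsilon_k$.

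By (3), $\mathbb E[e^{a(C_t-1)}\mid\mathcal F_t]\le e^{O(a^2)}$ for $|a|\le1/4$. The same exponential-moment argument, optimized over $a$, shows that level $k$ contributes $O\big(\epsilon_k(\sqrt{nN_k}+N_k)\big)$. The total is
$$O\big(\sqrt{nL\ln K}+(J+1)L\ln K\big),$$
which is within the claimed bound. ∎

### D. Proof of Theorem 3

**Upper bound.** The rate $\rho_t(S)$ is a weighted average of the rates of the arms. For $j\ge i$, the reward of arm $j$ is at least that of arm $i$, and its cost is at most $j/i$ times as large. So $\rho_t(j)\ge(i/j)\rho_t(i)$, as observed by Wu et al. (2019).

Put $\nu_j=1/(j+1)$ for $j<K$, and $\nu_K=1$. Then $\sum_{j\ge i}\nu_j/j=1/i$, and hence $\max_i\rho_t(i)\le\sum_j\nu_j\rho_t(j)$. Sum over $t$ and use $\sum_j\nu_j\le1+\ln K$.

**A family of levels.** Let $m=\lfloor\log_4K\rfloor$. For a *scale* $a\in\{1,4,\dots,4^{m-1}\}$, let
$$f_u=\mathbb P(X\ge u)=\min\{u^{-1/4},\ a^{1/2}u^{-3/4}\}.$$
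Then $f_{u+1}/f_u\le(1+1/u)^{-1/4}\le1-1/(8u)$. So any values $e_u\in[0,f_u/8]$ can be realized as $\mathbb E[WX;X=u]$ by choosing the weights, and the rate is then $\sum_uS_ue_u/\sum_uS_uf_u$. Define
$$s_a(S)=\frac{\sum_{a<u\le4a}S_uf_u}{\sum_uS_uf_u}.$$

For a single arm $i$, this is zero if $i\le a$. Otherwise it is at most $3a^{3/4}/(if_i)=3(a/i)^{1/4}$. Therefore
$$\sum_as_a(i)\le11.\tag{9}$$

Given bits $\beta=(\beta_a)$, define the policy $S[\beta]$ to equal $1$ at $u=1$, to equal $2^{\beta_a-1}a^{-1/2}$ on each interval $(a,4a]$, and to vanish beyond $4^m$. It is nonincreasing and lies within a factor two of $u^{-1/2}$ for $u\le4^m$. The sums of $S[\beta]_uf_u$ over $u\le a$, over $a<u\le4a$, and over all $u$ are thus each $\Theta(a^{1/4})$. So for an absolute constant $\kappa_1>0$,
$$\kappa_1\le s_a(S[\beta])\le1-\kappa_1.\tag{10}$$

**Lower bound.** Take $e_u=f_u\mathbb 1[a<u\le4a]/8$, so that $\rho=s_a/8$. If every scale is used equally often, (9) and (10) give a ratio of at least $\kappa_1m/11$.

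If instead the scale is drawn independently and uniformly in each round, a committed agent playing single arms earns at most $11n/(8m)$ in expectation. The benchmark earns at least $\kappa_1n/8$, which proves the last statement. ∎

### E. Proof of Theorem 2

We use two elementary facts here and in Section F. First, (3) gives $\mathbb E[C_t^2\mid\mathcal F_t]\le40$. Second, Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy give, for any random variable $Z$,
$$|\mathbb E_+Z-\mathbb E_-Z|^2\le2\,\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\,(\mathbb E_+Z^2+\mathbb E_-Z^2).\tag{11}$$

**Admissible agents.** Use the same distribution in all rounds. With probability $1-1/K$, let $(X,W)=(1,\frac12)$. Otherwise let $X=K$, and let $W$ be Bernoulli with mean $\frac12(1-1/K)^2\pm\Delta$, where $\Delta\le1/16$.

Arm $1$ is the best arm below $K$, and the rate of arm $K$ differs from it by $\pm\Delta/(2-1/K)$. Let $Z$ be the total cost spent on arm $K$. By Wald's identity, the two expected regrets sum to at least
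$$\tfrac\Delta2\,(n-\mathbb E_+Z+\mathbb E_-Z).$$
Each episode that distinguishes the two signs costs one, so the relative entropy is $O(n\Delta^2)$. Take $\Delta$ to be a small multiple of $n^{-1/2}$. Then (11) gives $\mathbb E_+Z-\mathbb E_-Z\le n/2$, and the claim follows.

**Committed agents.** Use each scale of Section D for $\lfloor n/m\rfloor$ rounds, with
$$e_u=f_u\big(1+\sigma_t\mathbb 1[a<u\le4a]\big)/16$$
and independent uniform signs $\sigma_t$. In any remaining rounds use $e_u=f_u/16$. In a round of scale $a$ we have $\rho_t=(1+\sigma_ts_a)/16$, so the agent earns $n/16$ in expectation.

Let $\Sigma_a$ be the sum of the signs at scale $a$, and compare with $S[\beta]$ for $\beta_a=\mathbb 1[\Sigma_a>0]$. Changing $\beta_a$ from $0$ to $1$ doubles the odds $s_a/(1-s_a)$. By (10), this raises $s_a$ by at least $\kappa_1^2/2$. The variables $\Sigma_a$ are independent and symmetric, so
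$$\mathbb E\big[\Sigma_a\,s_a(S[\beta])\big]\ge\tfrac14\kappa_1^2\,\mathbb E|\Sigma_a|=\Omega(\sqrt{n/m}).$$
By (3), each $C_t$ has mean one given all the signs. Summing over the $m$ scales gives regret $\Omega(\sqrt{nm})$. ∎

### F. Proof of Theorem 4

Number the arms $0,\dots,K-1$. Independently in each round, draw uniform signs $\xi_1,\dots,\xi_{K-1}$. During that round, arm $i\ge1$ has cost $c_i=1/2$ if $\xi_i=1$ and cost $c_i=1$ otherwise, and its reward is $c_i/2$. Arm $0$ has cost one and a Bernoulli reward with mean $\frac12+\Delta\sigma$, where $\Delta\le1/4$.

Under the null law $\mathbb P_0$, $\sigma$ is a further independent uniform sign. For a $k$-subset $U$ of $\{1,\dots,K-1\}$, the law $\mathbb P_U$ sets $\sigma=\prod_{i\in U}\xi_i$.

**The benchmark.** Put mass $1/2$ on arm $0$ and mass $1/(2k)$ on each arm of $U$. The rate is $\frac12+\Delta\sigma/(2\bar c)$, where $\bar c=\frac12+\frac1{2k}\sum_{i\in U}c_i$. Using $1/\bar c=\int_0^\infty e^{-s\bar c}ds$ and $e^{-x}-e^{-2x}\ge xe^{-2x}$,
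$$\mathbb E_U\frac\sigma{\bar c}=\int_0^\infty e^{-s/2}\Big(\frac{e^{-s/(4k)}-e^{-s/(2k)}}2\Big)^kds\ge\frac{k!}{(8k)^k}\ge\gamma:=(8e)^{-k}.$$
So the benchmark earns at least $n/2+n\Delta\gamma/2$ in expectation.

**The agent.** Let $n_t\le C_t$ count the pulls of arm $0$ in round $t$, and put $Z=\sum_t\sigma_tn_t$. Under each law, the agent's expected reward is $n/2+\Delta\,\mathbb EZ$, and $\mathbb EZ^2\le40n^2$.

Under $\mathbb P_0$, condition on the past and on the signs $\xi_i$ of round $t$. The relative entropy between the rounds with $\sigma_t=1$ and $\sigma_t=-1$ is $O(\Delta^2)$. Applying (11) to $n_t$ gives $\mathbb E_0Z=O(n\Delta)$.

Let $E_U$ be the event that in some round every arm of $U$ is pulled. Round $t$ contains at most $2C_t$ pulls, so (3) gives
$$\sum_U\mathbb P_0(E_U)\le\sum_t\mathbb E_0\frac{(2C_t)^k}{k!}\le4^k\sum_t\mathbb E_0e^{C_t/2}\le5n4^k .$$
If $\binom{K-1}k\ge5n4^k/\Delta^2$, then some $U$ has $\mathbb P_0(E_U)\le\Delta^2$.

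Under $\mathbb P_U$, the sign $\sigma$ and any collection of the $\xi_i$ that omits an element of $U$ are independent and uniform. Hence the joint law of the transcript and $(\sigma_t)$ is the same under $\mathbb P_0$ and $\mathbb P_U$ outside $E_U$. In particular $\mathbb P_U(E_U)\le\Delta^2$. By Cauchy–Schwarz,
$$\mathbb E_UZ\le\mathbb E_0Z+2\sqrt{40}\,n\Delta\le\kappa_2n\Delta$$
for an absolute constant $\kappa_2\ge1$.

Choose $\Delta=\gamma/(4\kappa_2)$. The expected regret is at least
$$n\Delta\gamma/2-\kappa_2n\Delta^2=\frac{n}{16\kappa_2\,(64e^2)^k},$$
provided that $\binom{K-1}k\ge80\kappa_2^2\,n\,(256e^2)^k$. Any sufficiently large absolute constant $\kappa$ now gives the theorem. ∎
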